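# Short Proofs for Hybrid Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2024) reduce inverse reinforcement learning to a policy search that only has to keep up with the expert. We prove their main theorem in one line, using each hypothesis once and no other inequality, and we show that its bound is attained exactly. This removes a step from the original proof. However, it is the same cancellation that underlies the shortest existing argument we know (Xu et al., 2024), so we match that argument rather than beat it. Our substantive simplification concerns the source's one long proof, which shows that its model-based algorithm meets the hypothesis of the theorem. We replace two auxiliary lemmas and a corollary by a single reward-shaping identity. The new proof also repairs a constant-factor gap and lowers the model-error constant from $2$ to $\sqrt{8/3}$.

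## 1 Introduction

Inverse reinforcement learning (IRL) alternates between two players. One proposes a reward under which the learner looks worse than the expert, and the other improves the policy for that reward. Solving each policy problem to optimality can take a great deal of exploration. The main theorem of Ren et al. (2024, Theorem 3.3) shows that this is unnecessary: matching the expert on average over the proposed rewards is enough.

Their analysis has two layers. The reduction takes four lines. Checking its hypothesis for the model-based algorithm `HyPER` takes an appendix. This leads to our question: *how much of either argument is needed?*

We work throughout with the value gap between expert and learner, viewed as a linear function of the reward. ***Both layers are cancellations in this one function.*** In the first, the proposed rewards cancel between the two players. In the second, a shaping term cancels between the two policies.

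Our contributions are as follows.

**1. We prove the reduction in one line and show that it is tight.** The proof never maximizes over rewards. An example shows that neither hypothesis can be dropped and neither coefficient lowered. We do not claim that this proof is simpler in substance than the decomposition in Xu et al. (2024).

**2. We give a short, self-contained proof of the `HyPER` guarantee.** It uses one algebraic identity, Pinsker's inequality and Cauchy–Schwarz.

**3. We repair a step of the original analysis.** With the usual normalization of total variation, Corollary A.3 of the source is false. Our proof avoids it and confirms the guarantee it was meant to support, with a smaller constant.

## 2 Related Work

**Adding the Regrets of Two Players.** Bounding a game's error by the sum of the players' regrets is a classical technique (Freund & Schapire, 1999), brought to imitation by Syed & Schapire (2007). Shani et al. (2022) bound apprenticeship regret by a policy regret, a cost regret and a sampling error. The closest statement to our proof of Theorem 3.3 is Lemma 1 of Xu et al. (2024), who describe it as standard. It writes the imitation gap exactly as a reward error plus a policy error measured against the expert. Recent analyses use similar splits (Xu et al., 2026; Zhou et al., 2026).

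**Value Difference Identities.** Identity (6) below is a finite-horizon form of the "performance difference via advantage in model" lemma of Vemula et al. (2023, Lemma 4.1). It also follows by applying the extended value difference lemma (Cai et al., 2020; Efroni et al., 2020, Lemma 1) to each of the two policies and subtracting. These results generalize the performance difference lemma of Kakade & Langford (2002). We derive (6) directly from the fact that potential-based shaping preserves value differences, an idea due to Ng et al. (1999). Neither the identity nor that idea is ours.

**Hybrid Reinforcement Learning.** Ross & Bagnell (2012) fit a model on a mixture of learner and exploration data and control its error through the log loss. LAMPS (Vemula et al., 2023) adds policy search from reset states inside the model. HyQ (Song et al., 2022) is a model-free counterpart. Ren et al. build `HyPER` on LAMPS and `HyPE` on HyQ.

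## 3 Hybrid Inverse RL by Cancellation

### 3.1 The Value Gap as a Function of the Reward

Fix an MDP with horizon $H$, transition kernel $M^\star$ and a given initial state distribution. Let $\Pi$ be a policy class containing the expert $\pi_E$. Let $\mathcal F_r$ be a class of rewards $\mathcal S\times\mathcal A\to[-1,1]$ containing the true reward $r$. All functions are measurable. A *mixture* of policies draws one component at the start of an episode and follows it throughout.

For any bounded, possibly time-dependent $f$, write
$$J(\pi,f)=\mathbb E_{\pi,M^\star}\sum_{h=1}^H f_h(s_h,a_h).$$
Given learner policies $\pi_1,\dots,\pi_T$, define the *value gap* in round $t$ by
$$g_t(f)=J(\pi_E,f)-J(\pi_t,f).$$
It is linear in $f$. The source also assumes that $\Pi$ and $\mathcal F_r$ are convex and compact and that $\mathcal F_r$ is closed under negation. We will not need these assumptions.

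### 3.2 From Expert-Relative Regret to Imitation

The next two definitions are those of Ren et al., written in terms of $g_t$. Results 3.3–3.6 carry the same numbers as their counterparts in the source.

**Definition 3.1.** A policy algorithm $\mathbb A_\pi$ has *expert-relative regret* $\mathsf{Reg}_\pi(T)$ if, for every reward sequence, the policies $\pi_{t+1}=\mathbb A_\pi(f_{1:t})$ satisfy
$$\sum_{t=1}^T g_t(f_t)\le \mathsf{Reg}_\pi(T).\tag{1}$$

**Definition 3.2.** Let $\ell_t=-g_t/H$. A reward algorithm $\mathbb A_f$ has *regret* $\mathsf{Reg}_f(T)$ if, for every policy sequence, the rewards $f_{t+1}=\mathbb A_f(\ell_{1:t})$ satisfy $\sum_t\ell_t(f_t)-\sum_t\ell_t(f)\le\mathsf{Reg}_f(T)$ for all $f\in\mathcal F_r$. Equivalently,
$$\sum_{t=1}^T g_t(f)\le\sum_{t=1}^T g_t(f_t)+H\,\mathsf{Reg}_f(T)\qquad\text{for all }f\in\mathcal F_r.\tag{2}$$
It is *no-regret* if $\mathsf{Reg}_f(T)/T\to0$.

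**Theorem 3.3** (Ren et al., 2024). *Run $\mathbb A_\pi$ and $\mathbb A_f$ against each other for $T$ rounds, and let $\bar\pi$ be the uniform mixture of $\pi_1,\dots,\pi_T$. Then*
$$J(\pi_E,r)-J(\bar\pi,r)\le\frac{\mathsf{Reg}_\pi(T)}{T}+\frac{\mathsf{Reg}_f(T)}{T}H.$$

*Proof.* The left side is $\frac1T\sum_t g_t(r)$. By (2) at $f=r$ and then (1),
$$\sum_t g_t(r)\;\le\;\sum_t g_t(f_t)+H\,\mathsf{Reg}_f(T)\;\le\;\mathsf{Reg}_\pi(T)+H\,\mathsf{Reg}_f(T).\qquad\square$$

The proof uses (1) and (2) only on the sequence actually played. It therefore remains valid when $\pi_t$ is chosen after seeing $f_t$, as it is in both applications below.

### 3.3 `HyPE`: The Model-Free Bound

`HyPE` runs a hybrid RL algorithm on each proposed reward, with the demonstrations as offline data.

**Corollary 3.4.** *Suppose that (2) holds and that the inner algorithm achieves $g_t(f_t)\le\varepsilon$ in every round. Then*
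$$J(\pi_E,r)-J(\bar\pi,r)\le\varepsilon+\frac{\mathsf{Reg}_f(T)}{T}H.$$

*Proof.* Inequality (1) holds with $\mathsf{Reg}_\pi(T)=T\varepsilon$. Apply Theorem 3.3. $\square$

Ren et al. take $\varepsilon=H^2\,O(1/\sqrt N)$ for $N$ iterations of HyQ, importing this rate and its structural assumptions from Song et al. (2022). We do not reprove that rate, and none of our proofs uses it.

### 3.4 `HyPER`: The Model-Based Bound

In round $t$, `HyPER` holds a reward $f_t\in\mathcal F_r$ and a model $M_t$. It computes $\pi_t$ for $f_t$ inside $M_t$, using resets to expert states. It then charges $M_t$ for its prediction error on real rollouts of $\pi_t$ and $\pi_E$. (The source's indices vary between its pseudocode and its appendix. We pair each policy with the reward and model for which it was planned, as its proof requires.)

Write $(MV)(s,a)=\mathbb E_{s'\sim M(s,a)}V(s')$. The values and advantages of a Markov policy $\pi$ in the model are defined by $V_{H+1}=0$ and
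$$Q_h=f_t+M_tV_{h+1},\qquad V_h(s)=\mathbb E_{a\sim\pi_h(s)}Q_h(s,a),\qquad A_h=Q_h-V_h.\tag{3}$$
Let $A^t$ be the advantage function of $\pi_t$. If $\pi_t$ is a mixture of Markov policies, let $A^t$ be the corresponding average of their advantage functions.

The policy subroutine is NRPI (Ross & Bagnell, 2014). It is an online learner over $\Pi$ whose payoff at an iterate with action values $Q$ is
$$u(\pi')=\frac1{H^2}\,\mathbb E_{\pi_E,M^\star}\sum_{h=1}^H\mathbb E_{a\sim\pi'_h(s_h)}Q_h(s_h,a).$$
The amount by which $\pi_E$ outscores that iterate is exactly $J(\pi_E,A)/H^2$. Let $\pi_t$ be the uniform mixture of the iterates, or the iterate for which this amount is smallest. Since $\pi_E\in\Pi$, average regret at most $\bar\epsilon_\pi$ gives
$$\frac1T\sum_t J(\pi_E,A^t)\le\bar\epsilon_\pi H^2.\tag{4}$$

For the model subroutine, let $d_t$ be the following distribution on triples $(h,s,a)$. Draw $h$ uniformly from $\{1,\dots,H\}$, choose $\pi_E$ or $\pi_t$ by a fair coin, and record step $h$ of a real rollout. The loss of a model $M$ is $\mathbb E_{d_t}\mathrm{KL}(M^\star(s,a)\,\|\,M(s,a))$. As in the source, the model class contains $M^\star$, whose loss is zero. Average regret at most $\bar\epsilon_M$ therefore gives
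$$\frac1T\sum_t\mathbb E_{d_t}[k_t]\le\bar\epsilon_M,\qquad\text{where }k_t(s,a)=\mathrm{KL}\big(M^\star(s,a)\,\|\,M_t(s,a)\big).\tag{5}$$

**Lemma 3.5.** *For any rewards $f_1,\dots,f_T\in\mathcal F_r$, conditions (4) and (5) imply*
$$\frac1T\sum_t g_t(f_t)\le\Big(\bar\epsilon_\pi+\sqrt{8/3}\,\sqrt{\bar\epsilon_M}\Big)H^2.$$

The proof is in Appendix A. It splits $f_t$ into an advantage, a model error and a shaping term, and $g_t$ vanishes on the last of these.

**Corollary 3.6.** *If (2), (4) and (5) hold, then*
$$J(\pi_E,r)-J(\bar\pi,r)\le\Big(\bar\epsilon_\pi+\sqrt{8/3}\,\sqrt{\bar\epsilon_M}\Big)H^2+\frac{\mathsf{Reg}_f(T)}{T}H.$$

*Proof.* Lemma 3.5 supplies (1). Apply Theorem 3.3. $\square$

Since $\sqrt{8/3}<2$, these statements imply Lemma 3.5 and Corollary 3.6 of the source.

### 3.5 The Proofs Side by Side

For Theorem 3.3, Ren et al. first pass from $r$ to the worst reward in $\mathcal F_r$ and then use the two hypotheses. We omit the first step. The route through Xu et al. (2024, Lemma 1) adds and subtracts $\sum_t g_t(f_t)$ and bounds the two resulting terms. It differs from ours only in presentation. We have not found a strictly simpler argument than that one, and little remains to remove: our two inequalities are the two hypotheses, and Proposition 4.1 shows that both are needed.

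For Lemma 3.5, the saving over the source is larger. The source proves a policy evaluation lemma, splits the gap into three terms, applies the lemma to two of them, and recombines the results. It then passes through a separate total variation bound. We rearrange the definition (3) and apply $g_t$ once.

## 4 Examples

Two small MDPs settle two remaining questions.

1. **Is anything lost in the one-line proof?** No: both of its inequalities can be equalities at once.
2. **Why keep track of the time step in Lemma 3.5?** Early model errors cost more than late ones, and ignoring this loses a constant factor.

**Proposition 4.1.** *For all integers $H,n\ge1$ and $m\ge0$, there are an MDP and algorithms with $\mathsf{Reg}_\pi(T)=nH$ and $\mathsf{Reg}_f(T)=m$ for which Theorem 3.3 is an equality for every $T\ge m+n$.*

*Proof.* Take one state and actions $\{0,1\}$. A policy is a probability $p\in[0,1]$ of playing $1$, and the expert is $p=1$. The rewards are $a\mapsto\theta a$ with $\theta\in[-1,1]$, and $r$ has $\theta=1$. All of the source's assumptions on the classes hold, and $g_t(\theta)=H\theta(1-p_t)$.

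The reward player uses $\theta_t=0$ for $t\le m$ and $\theta_t=1$ afterwards. Against any policies and any $\theta$, we have $\sum_t(\theta-\theta_t)(1-p_t)\le m$, which is (2).

The policy player tracks $S_t=\sum_{i\le t}\theta_i(1-p_i)$, with $S_0=0$. It plays $p_{t+1}=0$ if $S_t\le n-1$, and $p_{t+1}=1$ otherwise. Against any rewards, $S_t$ never exceeds $n$, which is (1).

When these two players meet, $p_t=0$ in exactly the first $m+n$ rounds. Hence $\sum_t g_t(r)=nH+mH$. $\square$

Taking $m=0$ shows that the coefficient of $\mathsf{Reg}_\pi$ cannot be lowered. Taking $n=1$ and $m\to\infty$ shows the same for $\mathsf{Reg}_f$.

**Example 4.2.** In our notation, Corollary A.3 of the source asserts that
$$g_t(f_t)\le J(\pi_E,A^t)+2H^2\,\mathbb E_{d_t}D_{\rm TV}\big(M^\star(s,a),M_t(s,a)\big).$$
Consider a start state with reward $0$ and two actions. The actions lead to absorbing states with rewards $+1$ and $-1$, respectively. The expert takes the first action and the learner takes the second. Let the model be exact on the absorbing states, but let it predict a fair coin flip between them after either initial action.

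Then $A^t\equiv0$. With $D_{\rm TV}(P,P')=\sup_B|P(B)-P'(B)|$, we have $\mathbb E_{d_t}D_{\rm TV}=1/(2H)$. The assertion becomes $2(H-1)\le H$, which fails for $H\ge3$.

If $D_{\rm TV}$ is instead read as the $L^1$ distance, the assertion holds. Pinsker's inequality then carries an extra factor, and the source's argument gives $2\sqrt2$ in place of its stated constant $2$. Our proof recovers the loss by weighting the error at step $h$ by the remaining horizon $H-h$.

## 5 Conclusion

The reduction from inverse RL to expert-competitive RL is its two hypotheses chained together, and its bound cannot be improved. Our proof of it matches the shortest we know. The longer part of the original theory, the guarantee for `HyPER`, follows from one shaping identity and two standard inequalities, with a better constant than first stated.

## A Proofs

### A.1 Pinsker's Inequality

We use the following standard form (Tsybakov, 2009, Lemma 2.5). For probability measures $P,P'$ and a function $v$ with $|v|\le c$,
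$$|\mathbb E_Pv-\mathbb E_{P'}v|\le c\sqrt{2\,\mathrm{KL}(P\,\|\,P')}.$$

### A.2 Proof of Lemma 3.5

Fix $t$, and first suppose that $\pi_t$ is Markov. Put $e_h=M^\star V_{h+1}-M_tV_{h+1}$. Rearranging (3) gives
$$f_t=A^t_h+e_h+\big(V_h-M^\star V_{h+1}\big).$$
Under any policy run in $M^\star$, we have $\mathbb E\,(M^\star V_{h+1})(s_h,a_h)=\mathbb E\,V_{h+1}(s_{h+1})$. The expected sum of the terms in parentheses therefore telescopes to $\mathbb E\,V_1(s_1)$. This value is the same for the expert and the learner, so it cancels in $g_t$. Also $J(\pi_t,A^t)=0$, since $A^t_h(s,\cdot)$ has mean zero under $\pi_t$ at every state. Hence
$$g_t(f_t)=J(\pi_E,A^t)+g_t(e).\tag{6}$$

Since $|V_{h+1}|\le H-h$, Pinsker's inequality gives $|e_h|\le(H-h)\sqrt{2k_t}$. By the definition of $d_t$,
$$g_t(e)\le J(\pi_E,|e|)+J(\pi_t,|e|)=2H\,\mathbb E_{d_t}|e_h(s,a)|.$$
Therefore
$$g_t(f_t)\le J(\pi_E,A^t)+2H\,\mathbb E_{d_t}\Big[(H-h)\sqrt{2k_t(s,a)}\Big].\tag{7}$$
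If $\pi_t$ is a mixture, averaging (7) over its components gives (7) for $\pi_t$ itself.

Now average (7) over $t$, and apply Cauchy–Schwarz jointly in $(t,h,s,a)$. The step $h$ is uniform, so $\mathbb E(H-h)^2=\frac1H\sum_{j=0}^{H-1}j^2\le H^2/3$. By (4) and (5),
$$\frac1T\sum_t g_t(f_t)\le\bar\epsilon_\pi H^2+2H\sqrt{\frac{H^2}{3}}\sqrt{2\bar\epsilon_M}=\Big(\bar\epsilon_\pi+\sqrt{8/3}\,\sqrt{\bar\epsilon_M}\Big)H^2.\qquad\square$$
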